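# Identification and Physical Watermark Design without an Attack-Free Learning Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an unknown stable linear Gaussian system can be learned while its sensors are under attack. The attacker knows the system, reads every measurement, and decides from what it reads which samples to replace and by what. It does not see the watermark input. We identify the transfer function and the noise spectrum from $N$ samples with error $O(1/\sqrt{\log N})$ in two settings. If the transfer function has full row rank on the unit circle, the attacker may replace any fixed fraction below $1/2$ of the samples, even after seeing the whole record. For almost every system with no more outputs than states, given a bound $\bar n$ on its order, a real-time attacker may touch any fixed fraction below $1/2$ of the windows of $8\bar n+1$ samples. No input of bounded power improves the threshold or the rate. If the output matrix lacks full row rank, any positive fraction of altered samples prevents exact identification. Finally, in both settings, an online algorithm under real-time attack converges almost surely to the optimal watermark when that watermark is unique.

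## I. Introduction

A physical watermark is a secret random input whose effect on the measurements shows that they come from the plant. Designing the watermark and its detector requires a model. Liu, Mo, Yan, Xie and Johansson [1] learn this model online. They assume that no attack occurs during learning, and they leave learning from compromised sensors as future work.

This assumption is hard to verify, since the detector that could verify it is the object being learned. We show that it can be removed for a large class of plants, against an attacker with the capabilities listed in [1]: it reads all measurements and writes arbitrary values.

### Literature Review

Watermarks against replay were introduced in [2] and optimized in [3]. Dynamic watermarking [4], [5] limits the distortion that an undetected sensor attack can cause when the dynamics are known. Uncertain noise covariances are treated in [6].

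Identification under attack has been studied with a bounded number of attacked sensors [7], with protected outputs and clean online data [8], and with attacks entering the state equation at random times [9]. Estimators for corrupted trajectories are developed in [10], [11]. Here no sensor and no time interval is trusted, and the attacker chooses the attack times from the data.

The closest statistical results concern static regression. Consistency is possible when the outliers are oblivious [12]. Diakonikolas et al. [13] obtain the rate $1/\sqrt{\log N}$ when the outliers depend on the covariates but occur at random positions. They also show that a nonvanishing error is unavoidable for general sparse outliers that depend on the data. Secrecy of the input is what allows us to avoid this error.

We borrow two ideas. Regressing the input on the output is the inverse regression of [14]. Using the empirical characteristic function at frequency $\sqrt{\log N}$, with a triangular weight, to locate an atom hidden by Gaussian noise comes from null estimation [15]–[17]. Those works treat independent samples. In a dynamical system the attacker can break up every clean stretch of data, and the input need not excite all output directions.

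### Contributions

The results concern stable Gaussian plants in the open-loop model of [1].

1. We give an estimator with error $O(1/\sqrt{\log N})$ in the two settings of the abstract (Theorem 1). To our knowledge, this is the first consistent identification of a noisy dynamical system against an attacker who chooses both the times and the values of a constant fraction of the samples. In the first setting it also yields an attack detector that needs no model and no training data (Corollary 1).
2. Under real-time attacks, we obtain almost sure convergence to the optimal watermark of [1], provided it is unique (Theorem 2).
3. We show that the threshold $1/2$ and the rate are optimal, and that full row rank of the output matrix is necessary (Theorem 3).

These are results on what can be learned. We make no claim of computational efficiency.

### Outline of the Paper

Section II states the problem. Sections III and IV present the estimator and the online design. Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

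### Notations

A matrix function on the unit circle is identified with its convolution operator on $\ell^2(\mathbb Z)$. Its $L^2$ and $L^\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a real sequence $u$, we write $\|u\|$ for its $\ell^2$ norm, $D[u]=\langle u,Du\rangle$, and $\langle u,y\rangle_k=\sum_j u_j^Ty_{k+j}$. The operator $P_-$ keeps the entries at times $j\le0$, and $P_+=I-P_-$. The pseudo-inverse of $\Gamma$ is $\Gamma^+$.

## II. Problem Formulation

Consider
$$x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge1,$$
with $x_k\in\mathbb R^n$, watermark $\phi_k\in\mathbb R^p$ and output $y_k\in\mathbb R^m$. The matrix $A$ is Schur stable. The noises are independent, zero mean, white and Gaussian, with covariances $Q\ge0$ and $R>0$.

We call $\theta=(A,B,C,Q,R)$ a *plant*. With $q=e^{-i\omega}$, its transfer function and noise spectrum are
$$G=C(I-qA)^{-1}B=\sum_{\tau\ge0}H_\tau q^\tau,\qquad S=C(I-qA)^{-1}Q(I-qA)^{-*}C^T+R .$$
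Errors are measured by $d(\theta,\theta')=\|G-G'\|_2+\|S-S'\|_2$.

The defender receives reports $z_k$ in place of $y_k$. An attack is *real-time* if $z_k$ is a measurable function of $y_1,\dots,y_k$ and a random seed. It is *offline* if $z_k$ may depend on all of $y_1,\dots,y_N$. The seed is independent of the noises and of the defender's randomness. The attacker may know $\theta$, $x_0$ and the defender's algorithm. Replay is one example of a real-time attack.

The size of the attack set $\mathcal A=\{k\le N:z_k\ne y_k\}$ is measured by
$$\varepsilon_\ell(\mathcal A)=\frac1N\big|\{k\le N:\mathcal A\cap(k-\ell,k]\neq\emptyset\}\big| .$$
Thus $\varepsilon_1$ is the fraction of altered samples, and $\varepsilon_\ell\le\ell\varepsilon_1$. If the attack consists of $o(N)$ bursts, then $\varepsilon_\ell=\varepsilon_1+o(1)$.

Call a plant of order $n$ *regular* if $\operatorname{rank}C=m$ and the rational matrix $G^*S^{-1}G$ has McMillan degree $2n$.

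**Assumption 1.** One of the following holds, and the defender knows which.

- *Setting I.* The plant lies in the class $\mathcal C$ of plants, of any order, for which $G(\omega)$ has rank $m$ for all $\omega$. The attack is offline or real-time, and $\ell=1$.
- *Setting II.* The plant lies in the class $\mathcal C$ of regular plants of order at most a known $\bar n$. The attack is real-time, and $\ell=8\bar n+1$.

**Lemma 1.** *Both classes are open, and both are preserved when $B$ is multiplied on the right by an invertible matrix. For fixed dimensions, Lebesgue-almost every plant satisfies the rank condition of Setting I if $m\le\min(p,n)$, and almost every plant is regular if $m\le n$.*

The proof is in Appendix A. Fix compact sets $\Theta_1\subset\Theta_2\subset\cdots\subset\mathcal C$ such that every compact subset of $\mathcal C$ lies in one of them.

The optimal watermark covariance of [1] is
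$$U_*\in\arg\max\{\operatorname{tr}(U\mathcal P):U\ge0,\ \operatorname{tr}(U\mathcal X)\le\delta\},\tag{1}$$
where $\mathcal W=\frac1{2\pi}\int S\,d\omega$ and
$$\mathcal P=\sum_\tau H_\tau^T\mathcal W^{-1}H_\tau,\qquad \mathcal X=\sum_\tau H_\tau^TX_{yy}H_\tau+H_0^TX_{y\phi}+X_{\phi y}H_0+X_{\phi\phi}.$$
The LQG weight $X>0$ and the budget $\delta>0$ are known.

## III. Identification under Attack

In this section the $\phi_k$ are i.i.d. $\mathcal N(0,I)$.

### A. Predicting the Watermark from the Output

Extend $\phi,w,v$ independently to all of $\mathbb Z$, and let $\tilde y$ be the resulting stationary output. Let $\mathcal Y_k$ be generated by all of $\tilde y$ in Setting I, and by $(\tilde y_j)_{j\le k}$ in Setting II. For $u$ finitely supported in $(-\infty,0]$, Gaussian regression gives
$$\langle u,\phi\rangle_k=\langle\Pi_\theta u,\tilde y\rangle_k+e_k(u).$$
Here $\Pi_\theta$ is linear, and $e_k(u)$ is Gaussian and independent of $\mathcal Y_k$. Its variance is denoted by $\sigma_\theta[u]\le\|u\|^2$. We also put
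$$\nu_\theta(u,c)=\operatorname{Var}\langle\Pi_\theta u-c,\tilde y\rangle_0 .$$

Suppose that $c=\Pi_\theta u$ is finitely supported. Apart from the initial transient, the observable quantity $\langle u,\phi\rangle_k-\langle c,z\rangle_k$ equals $e_k(u)+\langle c,y-z\rangle_k$. The first term is independent of the attacker's information. The second vanishes whenever the attack avoids $k+\operatorname{supp}c$. The attacker therefore cannot reduce the Gaussian part of the law, and the remaining part keeps an atom at zero. The estimator tests these two properties.

### B. The Estimator

First replace each report of norm above $N^2$ by zero. Set
$$L=\lceil\log N\rceil,\qquad r=\tfrac12\sqrt{\log N},\qquad \hat{\mathbb E}\,a_k=\frac1{N-L^2}\sum_{k=L^2+1}^Na_k .$$
Let $\mathcal T$ be the set of pairs $(u,c)$ supported in $[-L,0]$ with $\|u\|,\|c\|\le r$. Define
$$\Psi(u,c)=\hat{\mathbb E}\exp\big(i\langle u,\phi\rangle_k-i\langle c,z\rangle_k\big),\qquad \varepsilon(\mathcal A;J)=\hat{\mathbb E}\,\mathbf 1\{(k+J)\cap\mathcal A\ne\emptyset\},$$
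$$\mathcal M_\theta(u,c)=\int_{-1}^1(1-|t|)\,e^{t^2\sigma_\theta[u]/2}\,\Psi(tu,tc)\,dt,\qquad f(\nu)=\int_{-1}^1(1-|t|)e^{-t^2\nu/2}dt .$$
The number $\mathcal M_\theta(u,c)$ is real, and $1-\nu\le f(\nu)\le\sqrt{2\pi/\nu}$.

A plant $\theta'$ is *accepted* if there is a set $\mathcal A'\subset\{1,\dots,N\}$ with $\varepsilon_\ell(\mathcal A')\le1/2$ such that, for all $(u,c)\in\mathcal T$,
$$e^{\sigma_{\theta'}[u]/2}\,|\Psi(u,c)|\le2,\tag{T1}$$
$$\mathcal M_{\theta'}(u,c)\ge f(\nu_{\theta'}(u,c))-\varepsilon(\mathcal A';\operatorname{supp}c)-N^{-1/8}.\tag{T2}$$

Find the least $s\le N$ for which $\Theta_s$ contains an accepted plant. The accepted plants in $\Theta_s$ form a compact set, and $\hat\theta_N$ is the lexicographically first one. If there is no such $s$, return a fixed plant.

### C. Estimator Properties

**Theorem 1.** *Let Assumption 1 hold. For every compact $\Theta\subset\mathcal C$ and every $\varepsilon<1/2$ there is a constant $M$ with the following property. For all $N\ge M$, $\theta\in\Theta$, $\|x_0\|\le N$ and all attacks,*
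$$\mathbb P\Big(\varepsilon_\ell(\mathcal A)\le\varepsilon\ \text{ and }\ d(\hat\theta_N,\theta)>\frac{M}{\sqrt{\log N}}\Big)\le\frac MN .$$

The estimator uses neither $\Theta$ nor $\varepsilon$. In Setting I it does not use a bound on the order either.

In Setting I the distortion can be recovered as well. Put $\Gamma=(GG^*+S)^{-1}G$, and let $\hat\Gamma$ be its value at $\hat\theta_N$. For $a\in\mathbb R^m$, let $c$ equal $a$ at time $-\lfloor L/2\rfloor$ and zero elsewhere. Let $u$ be the restriction of $\hat\Gamma^+c$ to $[-L,0]$, and set $\hat\psi(a)=e^{\sigma_{\hat\theta_N}[u]/2}\Psi(u,c)$.

**Corollary 1.** *In Setting I, Theorem 1 remains true with $d(\hat\theta_N,\theta)$ replaced by*
$$\sup_{\|a\|\le1}\Big|\hat\psi(a)-\frac1N\sum_{k=1}^Ne^{ia^T(y_k-z_k)}\Big| ,$$
*where $z_k$ is the report after clipping.*

Both proofs are in Appendix B.

**Remark 1.** Raise an alarm if a report was clipped or if $\sup_{\|a\|\le1}|\hat\psi(a)-1|>(\log N)^{-1/4}$. The false alarm probability is $O(1/N)$. For fixed $\eta>0$, an attack with $\varepsilon_1\le\varepsilon$ that moves a fraction $\eta$ of the samples by at least $\eta$ is missed with probability $O(1/N)$. Indeed, the mean of $1-\cos(a^Tx)$ over the unit ball is at least a constant times $\min(\|x\|^2,1)$.

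## IV. Online Watermark Design under Attack

As in [1], we add a vanishing exploration term to the current optimal covariance.

**Algorithm 1.** Set $U_{1,*}=0$. For $j=1,2,\dots$:

1. Set $U_j=U_{j,*}+s_j^{-1}I$.
2. For the next $j!$ steps, apply $\phi_k=U_j^{1/2}\zeta_k$, where the $\zeta_k$ are i.i.d. $\mathcal N(0,I)$.
3. Apply the estimator to the data $(\zeta_k,z_k)$ of this epoch. Multiply the estimated $B$ on the right by $U_j^{-1/2}$, and call the resulting plant $\hat\theta^{(j)}$.
4. Let $U_{j+1,*}$ solve (1) for $\hat\theta^{(j)}$.

**Theorem 2.** *In each setting there is a deterministic sequence $s_j\to\infty$, independent of the plant and the attack, with the following property. Let $\theta\in\mathcal C$, and let $x_0$ have finite second moment and be independent of the noises and of $\zeta$. Suppose the attack is real-time and $\limsup_N\varepsilon_\ell(\mathcal A)<1/2$ almost surely. Then $d(\hat\theta^{(j)},\theta)\to0$ almost surely. If (1) has a unique solution, then also $U_j\to U_*$ almost surely.*

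*Proof.* For $s\ge3$, let $M(s)$ be the constant of Theorem 1 for $\varepsilon=1/2-1/s$ and the set
$$\{(A,BU^{1/2},C,Q,R):\theta\in\Theta_s,\ s^{-1}I\le U\le sI\}.$$
This is a compact subset of $\mathcal C$ by Lemma 1. Choose integers $s_j\to\infty$ so slowly that $s_jM(s_j)\le(\log j!)^{1/4}$ for all large $j$.

Every plant satisfies $\mathcal X\ge X_{\phi\phi}-X_{\phi y}X_{yy}^{-1}X_{y\phi}>0$, as observed in [1]. Hence the $U_j$ are uniformly bounded, and so is $\mathbb E\|x_k\|^2$. By the Borel–Cantelli lemma, the state at the start of epoch $j$ eventually has norm at most $j!$. The earlier epochs have total length $o(j!)$, so the value of $\varepsilon_\ell$ within epoch $j$ is eventually at most $1/2-1/s_j$.

Apply Theorem 1 conditionally on everything before epoch $j$. The failure probabilities $M(s_j)/j!$ are summable. Therefore, almost surely, for all large $j$,
$$d(\hat\theta^{(j)},\theta)\le\sqrt{s_j}\,M(s_j)/\sqrt{\log j!}\to0 .$$
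The matrices $\mathcal P$ and $\mathcal X$ are continuous with respect to $d$, so every limit point of $U_{j,*}$ solves (1). ∎

**Remark 2.** The parameters $(H_\tau)$ and $\mathcal W$ of the Neyman–Pearson detector in [1] converge as well. The constants $M(s)$ come from compactness arguments, so the schedule $s_j$ is not explicit.

## V. Fundamental Limits

Now allow any policy in which $\phi_k$ depends on past reports and private randomness. We require only that $\mathbb E\|\phi_k\|^2\le P_{\max}$ under all plants and attacks. Take $x_0=0$, and put $\theta_\lambda=(A,B,\lambda C,Q,\lambda^2R)$ for $\lambda>0$. This plant belongs to $\mathcal C$ whenever $\theta$ does.

**Theorem 3.** *Fix a plant $\theta$ with $G\ne0$, a number $\varepsilon\in(0,1/2)$, and $P_{\max}$. The following hold for every such policy.*

1. *For each $\lambda\neq1$, there are real-time attacks on $\theta$ and $\theta_\lambda$ that produce the same data law and have $\varepsilon_\ell\to1/2$ for every $\ell$.*
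2. *There is $c_0>0$ such that, for large $N$ and $\lambda=1+c_0/\sqrt{\log N}$, some real-time attacks on $\theta$ and $\theta_\lambda$ with $\varepsilon_1\le\varepsilon$ produce data laws within total variation $1/4$.*
3. *Suppose $\operatorname{rank}C<m$. There is a plant $\theta'$ of the same dimensions, with $G'\ne G$, for which $U_*$ is not optimal, and which has the following property. For every $N$, some real-time attack on $\theta$ with $\varepsilon_1\le\varepsilon$ produces a data law within total variation $1/4$ of the attack-free law of $\theta'$.*

The proof is in Appendix C. In parts 2 and 3, every estimator errs by at least half the distance between the two plants, with probability at least $3/8$, for one of them. Applying part 2 with $\varepsilon/\ell$ shows that the rate of Theorem 1 is optimal in both settings.

**Remark 3.** The dividing line is $m=n$. Almost every plant with $m\le n$ falls under Setting II, while every plant with $m>n$ and $G\ne0$ falls under part 3. The numerical example of [1] has $(m,n)=(3,5)$. Its industrial example has $(m,n)=(10,8)$.

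## VI. Conclusion

For the plants of Assumption 1, a secret watermark permits exact identification and optimal watermark design without an attack-free phase. The largest tolerable attack density is $1/2$, and the optimal identification rate is $1/\sqrt{\log N}$. We have not determined the smallest window length $\ell$ in Setting II. Efficient estimators, non-Gaussian noise and feedback from the attacked reports also remain open.

## Appendix A: Proof of Lemma 1

Treat $\phi$ as unknown white noise. Let $K$ be the steady-state Kalman predictor gain and $\Lambda>0$ the innovation covariance [18]. They are analytic in $\theta$, and $\bar A=A-KC$ is Schur stable. Put
$$\bar C=\Lambda^{-1/2}C,\qquad W=\sum_{j\ge0}(\bar A^T)^j\bar C^T\bar C\bar A^j,\qquad \Phi=GG^*+S,$$
$$V=\Lambda^{-1/2}-q\bar C(I-q\bar A)^{-1}K,\qquad T=VG=\bar C(I-q\bar A)^{-1}B .$$
The process $V\tilde y$ is the normalized innovation, $V^*V=\Phi^{-1}$, and $\operatorname{Cov}((V\tilde y)_k,\langle u,\phi\rangle_0)=(Tu)_k$. Hence $\Gamma=V^*T$. We also define
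$$\Sigma=I-G^*\Gamma=I-T^*T=(I+G^*S^{-1}G)^{-1}.$$
Projecting on the innovations gives, in Setting I,
$$\Pi u=\Gamma u,\qquad\sigma[u]=\Sigma[u],$$
and in Setting II,
$$\Pi u=V^*P_-Tu=\Gamma u-V^*P_+Tu,\qquad\sigma[u]=\|u\|^2-\|P_-Tu\|^2=\Sigma[u]+\|P_+Tu\|^2.\tag{2}$$

Inversion and addition of a constant preserve the McMillan degree. So $G^*S^{-1}G$ and $T^*T$ have the same degree. The Fourier coefficient of $T^*T$ at lag $j\ge1$ is $B^TW\bar A^jB$, and the one at lag $-j$ is its transpose. The degree is therefore twice the rank of the Hankel matrix $[B^TW\bar A^{i+j-1}B]_{i,j\ge1}$. It equals $2n$ exactly when
$$\bar A\text{ is invertible, and }(\bar A,B)\text{ and }(\bar A^T,WB)\text{ are controllable.}\tag{3}$$
This proves that regularity is an open condition. Openness in Setting I is clear, as is invariance under the change of $B$.

Condition (3) says that an analytic function of $\theta$ is nonzero. The set of plants with $Q>0$ is connected, so (3) holds almost everywhere once it holds somewhere. Take $A=\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i\in(0,1)$, $Q=0$ and $R=I$. Let the first column of $B$ and the first row of $C$ consist of ones, with all other entries zero. The only nonzero entry of $G^*S^{-1}G$ is $g(q)g(1/q)$, where $g(q)=\sum_i(1-\lambda_iq)^{-1}$. It has $2n$ poles because $g(\lambda_i)>0$. By openness, (3) persists for small $Q>0$. If $m\le n$, then also $\operatorname{rank}C=m$ almost everywhere.

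If $m\le\min(p,n)$, then $\operatorname{rank}CB=m$ almost everywhere. In that case $G$ loses rank at only finitely many complex $q$. Replacing $A$ by $tA$ divides these points by $t$, so only finitely many $t>0$ put one on the unit circle. Integration in polar coordinates in $A$ completes the proof. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Fix $s$ with $\Theta\subset\Theta_s$, and put $\gamma=1/2-\varepsilon$. Throughout, $N$ is large. Constants and $o(1)$ terms are uniform over $\Theta_s$ and over attacks, and may depend on $\gamma$. All filters below have exponentially decaying coefficients, uniformly over $\Theta_s$.

Clipping preserves the type of the attack. With probability $1-O(1/N)$ it affects only altered samples.

### Preliminary Results

Let
$$F(x)=\int_{-1}^1(1-|t|)e^{itx}dt=\frac{2(1-\cos x)}{x^2}\in[0,1].$$
Then $f(\nu)$ is the mean of $F$ under $\mathcal N(0,\nu)$. Unprimed quantities refer to the true plant. Put
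$$Y_k=\exp\big(i\langle\Pi u,\tilde y\rangle_k-i\langle c,z\rangle_k\big).$$

**Lemma 2.** *With probability $1-O(1/N)$, we have $y_k-\tilde y_k=O(N^{-2})$ for $L^2-L<k\le N$ and, for all $(u,c)\in\mathcal T$,*
$$|e^{\sigma[u]/2}\Psi(u,c)-\hat{\mathbb E}Y_k|\le N^{-1/5},\tag{4}$$
$$|\hat{\mathbb E}F(\langle\Pi u-c,\tilde y\rangle_k)-f(\nu(u,c))|\le N^{-1/5},\tag{5}$$
$$|\mathcal M_\theta(u,c)-f(\nu(u,c))|\le\varepsilon(\mathcal A;\operatorname{supp}c)+N^{-1/8}.\tag{6}$$

*Proof.* Let $\tilde x$ be the stationary state. The first claim follows from $y_k-\tilde y_k=CA^k(x_0-\tilde x_0)$.

Put $\Delta=L^2$. Let $\mathcal F_j$ be generated by the seed and by $\phi,w,v$ up to time $j$. Define the filtration $\mathcal G_k=\mathcal F_{k-\Delta}\vee\mathcal Y_k$. Fix $(u,c)\in\mathcal T$ and $k>\Delta$. Then $Y_k$ is $\mathcal G_k$-measurable, and $e_k=e_k(u)$ is $\mathcal G_{k+\Delta}$-measurable.

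We first show that $\mu_k=\mathbb E(e_k\mid\mathcal G_k)$ is negligible. The variable $e_k$ is a moving average of $\phi,w,v$ whose coefficients decay exponentially before time $k-L$. So $e_k^\circ=\mathbb E(e_k\mid\mathcal F_{k-\Delta})$ has variance smaller than any power of $1/N$.

The difference $\mu_k-e_k^\circ$ is the projection of $e_k$ on the variables
$$y_j^\circ=\tilde y_j-CA^{j-k+\Delta}\tilde x_{k-\Delta},$$
where $j>k-\Delta$, and also $j\le k$ in Setting II. Their covariance operator is at least $\lambda_{\min}(R)I$. Since $e_k$ is independent of $\mathcal Y_k$,
$$\operatorname{Cov}(e_k,y_j^\circ)=-\operatorname{Cov}(e_k^\circ,CA^{j-k+\Delta}\tilde x_{k-\Delta}).$$
The squared norms of these covariances sum to $O(\operatorname{Var}e_k^\circ)$. Hence $\operatorname{Var}\mu_k\le N^{-10}$.

Set $X_k=(e^{ie_k}-e^{-\sigma[u]/2})Y_k$. Given $\mathcal G_k$, the variable $e_k$ is Gaussian with mean $\mu_k$ and variance $\sigma[u]-\operatorname{Var}\mu_k$. Thus
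$$|\mathbb E(X_k\mid\mathcal G_k)|\le|\mu_k|+N^{-10}.$$
Along each residue class modulo $\Delta$, the variables $X_k-\mathbb E(X_k\mid\mathcal G_k)$ are bounded martingale differences. Azuma's inequality and the Gaussian tail of $\mu_k$ give
$$\mathbb P\big(|\hat{\mathbb E}X_k|>\tfrac12N^{-1/3}\big)\le e^{-N^{1/4}} .$$

The Gaussian vector $(\langle\Pi u-c,\tilde y\rangle_k)_{k\le N}$ has covariance of norm $O(Lr^2)$, and $F$ is 1-Lipschitz. Gaussian concentration gives the same tail bound for the left side of (5).

With probability $1-O(1/N)$, we have $\|\phi_k\|\le N$ for $k\le N$ and $\|\tilde y_j\|\le N+|j|$ for all $j$. Because the reports are clipped, both deviations are then $O(N^3)$-Lipschitz in $(u,c)$. An $N^{-4}$-net of $\mathcal T$ has $e^{O(\log^2N)}$ points. A union bound shows that both deviations are at most $N^{-1/3}$ on all of $\mathcal T$. This proves (5). It also proves (4), because $\hat{\mathbb E}X_k=\Psi-e^{-\sigma[u]/2}\hat{\mathbb E}Y_k$ and $e^{\sigma[u]/2}\le N^{1/8}$.

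Integrating (4) along $(tu,tc)$ shows that $\mathcal M_\theta(u,c)$ is within $N^{-1/5}$ of $\hat{\mathbb E}F(\langle\Pi u,\tilde y\rangle_k-\langle c,z\rangle_k)$. If $k+\operatorname{supp}c$ avoids $\mathcal A$, the $k$th term agrees with the one in (5) up to $O(1/N)$. Otherwise they differ by at most one. This gives (6). ∎

From now on, assume the event of Lemma 2 and $\varepsilon_\ell(\mathcal A)\le\varepsilon$. By (4) and (6), the true plant is accepted with the set $\mathcal A$. Therefore $\theta'=\hat\theta_N$ lies in $\Theta_s$ and is accepted with some set $\mathcal A'$. It remains to prove $d(\theta,\theta')=O(1/r)$.

Call a pair $(u,c)$, supported in $[-L,0]$ and with norms at most one, *matched* for a plant if $\nu(u,c)\le r^{-3}$ for that plant. Pairs of bounded norm will be rescaled without comment.

**Lemma 3.**

(a) *Let $(\theta_1,\mathcal A_1)$ be one of $(\theta,\mathcal A)$ and $(\theta',\mathcal A')$, and let $\theta_2$ be the other plant. Fix $\mu>0$. If $(u,c)$ is matched for $\theta_1$ and $\varepsilon(\mathcal A_1;\operatorname{supp}c)\le1-\mu$, then*
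$$\sigma_{\theta_2}[u]-\sigma_{\theta_1}[u]\le32\pi/(\mu r)^2 .$$

(b) *Let $(u,c)$ be matched for $\theta'$, with $c$ supported on $\ell$ consecutive times. If $|\sigma[u]-\sigma'[u]|=O(r^{-2})$, then $\|\Pi u-c\|=O(1/r)$.*

*Proof.* (a) Suppose $h=\sigma_{\theta_2}[u]-\sigma_{\theta_1}[u]>0$. Test (T2) for $\theta_1$ and test (T1) for $\theta_2$ give
$$\mu/2\le\mathcal M_{\theta_1}(ru,rc)\le2f(r^2h)\le2\sqrt{2\pi/(r^2h)} .$$

(b) By (T1), a sufficiently small constant $\kappa\in(0,1]$ ensures that $\mathcal M_\theta$ and $\mathcal M_{\theta'}$ differ by at most $\gamma/2$ at $(\kappa ru,\kappa rc)$. At that point, (T2) gives $\mathcal M_{\theta'}\ge1/2-o(1)$. Inequality (6) gives
$$\mathcal M_\theta\le f(\kappa^2r^2\nu(u,c))+\varepsilon+o(1).$$
Hence $f(\kappa^2r^2\nu(u,c))\ge\gamma/4$, so $\nu(u,c)=O(r^{-2})$. Finally, $\nu(u,c)\ge\lambda_{\min}(R)\|\Pi u-c\|^2$. ∎

Put $D=\Sigma-\Sigma'$, $\chi=\det(I-q\bar A)$ and $\varpi=|\chi\chi'|^2$. The function $\varpi$ is uniformly bounded above and below by positive constants. The function $\varpi D$ is a trigonometric polynomial of degree at most $n+n'$.

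### Convergence in Setting I

Here $\Gamma(\omega)$ has full row rank. Define
$$\Xi=[\,\Gamma^+,\ I-\Gamma^+\Gamma\,].$$
It is analytic in $\omega$, and it has the bounded right inverse $[\Gamma^*,\ I]^*$. For a sequence $b=(c,c^\perp)$ with values in $\mathbb R^{m+p}$, we have $\Gamma\Xi b=c$.

The attacker may leave no long clean interval, and the two plants may regard different times as clean. The next lemma deals with both difficulties by counting eigenvalues.

**Lemma 4.** *There is an integer $L_0$, depending only on $\Theta_s$ and $\gamma$, with the following property. Let $\theta,\theta'\in\Theta_s$ and $\eta\ge0$. Let $J,J'$ be subsets of an interval of $L_0$ integers with $|J|+|J'|\ge(1+\gamma/2)L_0$. Suppose that*
$$D[\Xi b]\ge-\eta\|b\|^2\ \text{ if }\operatorname{supp}b\subset J,\qquad D[\Xi'b]\le\eta\|b\|^2\ \text{ if }\operatorname{supp}b\subset J'.$$
*Then $\|D\|_\infty\le L_0\eta$.*

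*Proof.* Otherwise there is a counterexample for every $L_0$. Divide $D$ and $\eta$ by $\|D\|_\infty$, so that $\eta<1/L_0$. Pass to a subsequence along which both plants converge. Since $\varpi D$ has bounded degree, we may also assume that $D$ converges uniformly to an analytic Hermitian function $D_\infty\ne0$.

Let $\rho\ge1$ be the maximal rank of $D_\infty(\omega)$. Let $n_\pm(\omega)$ count its positive and negative eigenvalues.

For the limiting $\Xi$, the Hermitian function $\Xi^*D_\infty\Xi$ also has maximal rank $\rho$, because $\Xi(\omega)$ is onto. It therefore has a $\rho\times\rho$ principal submatrix $E$ that is nonsingular at some $\omega$. By analyticity, $E$ is nonsingular almost everywhere. Moreover, $E(\omega)$ has at most $n_+(\omega)$ positive eigenvalues.

Consider the block Toeplitz matrix with symbol $E$ and $L_0$ block rows. By hypothesis, its quadratic form is at least $-o(1)\|b\|^2$ on a coordinate subspace of dimension $\rho|J|$. So at least $\rho|J|$ of its eigenvalues are $\ge-o(1)$.

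The block Szegő theorem [19] states that, for a continuous Hermitian symbol $E$ and a continuous function $g$, these eigenvalues satisfy
$$\frac1{L_0}\sum_ig(\lambda_i)\to\frac1{2\pi}\int\operatorname{tr}g(E(\omega))\,d\omega .$$
Since $E$ is nonsingular almost everywhere, we obtain
$$\rho\limsup\frac{|J|}{L_0}\le\frac1{2\pi}\int n_+\,d\omega .$$
The same argument with $\Xi'$ and $-D_\infty$ bounds $\rho\limsup|J'|/L_0$ by the mean of $n_-$. As $n_++n_-\le\rho$, adding the two bounds gives $1+\gamma/2\le1$, a contradiction. ∎

Place an interval $\mathcal I$ of $L_0$ integers at the middle of $[-L,0]$. The mean over $k$ of the fraction of $k+\mathcal I$ outside $\mathcal A$ is at least $1-\varepsilon-o(1)$. So this fraction is at least $1-\varepsilon-\gamma/4$ for a proportion at least $\gamma/8$ of the indices $k$. There are only $2^{L_0}$ patterns. Hence some $J\subset\mathcal I$ satisfies
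$$|J|\ge(1-\varepsilon-\gamma/4)L_0,\qquad\varepsilon(\mathcal A;J)\le1-\mu,\qquad\mu=\gamma2^{-L_0-3}.$$
Likewise, some $J'\subset\mathcal I$ has $|J'|\ge(1/2-\gamma/4)L_0$ and $\varepsilon(\mathcal A';J')\le1-\mu$. Thus $|J|+|J'|\ge(1+\gamma/2)L_0$.

Take a unit vector $b=(c,c^\perp)$ supported in $J$, and restrict $\Xi b$ to $[-L,0]$. The truncation error is at most a negative power of $N$, so the resulting pair $(u,c)$ is matched for $\theta$. Lemma 3(a) gives the first hypothesis of Lemma 4 with $\eta=O(r^{-2})$. The second follows by exchanging the plants. Therefore
$$\|\Sigma-\Sigma'\|_\infty=O(r^{-2}).$$

Next take $b$ supported at the single time $-\lfloor L/2\rfloor$, and apply Lemma 3(b) to the truncation of $\Xi'b$. This gives $\|(\Gamma-\Gamma')\Xi'\|_2=O(1/r)$, and hence $\|\Gamma-\Gamma'\|_2=O(1/r)$. The identities
$$G^*=(I-\Sigma)\Gamma^+,\qquad\Phi=G\Gamma^+,\qquad S=\Phi-GG^*$$
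now give $d(\theta,\theta')=O(1/r)$.

### Convergence in Setting II

Let $\mathcal I=[k_0,0]$ with $k_0=-8\bar n$, so that $|\mathcal I|=\ell$. For $c$ supported in $\mathcal I$, Lemma 3(a) applies to both plants with $\mu=1/3$.

**Step 1: $\Sigma$ and $\Gamma$.** Let $u=\varpi b$, where $b$ is a unit vector supported in $[-6\bar n,-2\bar n]$. Both $\chi T$ and $\chi V$ are polynomials in $q$ of degree at most $\bar n$. It follows that $u$, $Tu$ and $\Gamma u=V^*Tu$ are supported in $\mathcal I$. By (2), $\Pi u=\Gamma u$ and $\sigma[u]=\Sigma[u]$. The same holds for $\theta'$.

Lemma 3(a), applied in both directions, gives $|(\varpi^2D)[b]|=O(r^{-2})$. The trigonometric polynomial $\varpi^2D$ has degree at most $4\bar n$. All its coefficients therefore appear in this Toeplitz form, which has $4\bar n+1$ block rows. Lemma 3(b) then gives $\|(\Gamma-\Gamma')\varpi b\|=O(1/r)$. We conclude that
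$$\|D\|_\infty=O(r^{-2}),\qquad\|\Gamma-\Gamma'\|_2=O(1/r).\tag{7}$$

When $m>p$, the formulas used in Setting I no longer recover the plant from $\Sigma$ and $\Gamma$. We use the causality of the attack to learn $\sigma$ and $\Pi$.

**Step 2: $\sigma$ and $\Pi$.** For $u$ supported in $\mathcal I$, put
$$\xi(u)=\sum_{j\in\mathcal I}\bar A^{-j}Bu_j,\qquad\beta(u)=\sum_{j\in\mathcal I}(\bar A^T)^{j-k_0}WBu_j .$$
For $k\ge1$,
$$(Tu)_k=\bar C\bar A^k\xi(u),\qquad(T^*Tu)_k=B^TW\bar A^k\xi(u).\tag{8}$$
For $j<k_0$, the formula for $V$ gives $(\Pi u)_j=-K^T(\bar A^T)^{k_0-1-j}\alpha(u)$, where
$$\alpha(u)=\sum_{k\in\mathcal I}(\bar A^T)^{k-k_0}\bar C^T(Tu)_k=\beta(u)-(\bar A^T)^\ell W\bar A\,\xi(u).$$
So $\Pi u$ is supported in $\mathcal I$ whenever $\alpha(u)=0$.

The map $u\mapsto(\xi(u),\beta(u))$ is onto $\mathbb R^{2n}$. Up to an invertible factor, it is the $\ell$-step controllability matrix of the pair
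$$\left(\begin{bmatrix}\bar A^{-1}&0\\0&\bar A^T\end{bmatrix},\ \begin{bmatrix}B\\WB\end{bmatrix}\right).$$
By (3), the two blocks are controllable. Their spectra are disjoint, so the pair is controllable, and $\ell\ge2n$.

Consequently, each unit vector $u$ supported in $\mathcal I$ splits as $u=u_1+u_2$, with both parts supported in $\mathcal I$ and
$$\alpha(u_1)=0,\qquad\xi(u_2)=0,\qquad\|u_1\|+\|u_2\|=O(1).$$
By (8), $P_+Tu_2=0$ and $P_+T^*Tu_2=0$. By (7), $\|P_+T'^*T'u_2\|=O(r^{-2})$. Conditions (3) and (8) for $\theta'$ then give $\xi'(u_2)=O(r^{-2})$, and hence $\|P_+T'u_2\|=O(r^{-2})$. Substituting in (2) and using (7), we get
$$(\sigma-\sigma')[u]=(\sigma-\sigma')[u_1]+O(r^{-2}),\qquad\|(\Pi-\Pi')u_2\|=O(1/r).\tag{9}$$

The pair $(u_1,\Pi u_1)$ is matched for $\theta$. Lemma 3(a) and (9) give $(\sigma-\sigma')[u]\ge-O(r^{-2})$. The splitting defined by $\theta'$ also satisfies (9), and it gives the opposite bound. Applying Lemma 3(b) to its first part and (9) to its second, we obtain
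$$|(\sigma-\sigma')[u]|=O(r^{-2}),\qquad\|(\Pi-\Pi')u\|=O(1/r)\tag{10}$$
for all unit vectors $u$ supported in $\mathcal I$.

**Step 3: the plant.** Let $u$ be supported in $(-\bar n,0]$. Write $(Tu)_0=Zu$, where $Z=[\bar CB,\dots,\bar C\bar A^{\bar n-1}B]$ and the entries of $u$ are stacked as $u_0,u_{-1},\dots$. Regularity gives $\operatorname{rank}Z=m$.

Define $u^\sharp_j=u_{j-1}$ for $j\le0$ and $u_j^\sharp=0$ for $j>0$. Then $(Tu^\sharp)_j=(Tu)_{j-1}$ for $j\le0$. By (2),
$$\|Zu\|^2=\|u_0\|^2-\sigma[u]+\sigma[u^\sharp],\qquad V^*Zu=\Pi u-q^{-1}\Pi u^\sharp,$$
where $Zu$ is placed at time zero in the second identity. Hence (10) implies
$$\|Z^TZ-Z'^TZ'\|=O(r^{-2}),\qquad\|V^*Z-V'^*Z'\|_2=O(1/r).$$
Since $Z(Z^TZ)^+Z^T=I$,
$$\Phi^{-1}=(V^*Z)(Z^TZ)^+(V^*Z)^* .$$
The pseudo-inverse is Lipschitz on compact sets of matrices of constant rank. Therefore $\|\Phi-\Phi'\|_2=O(1/r)$. Together with (7), $G=\Phi\Gamma$ and $S=\Phi-GG^*$, this proves Theorem 1. ∎

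### Convergence of the Distortion Estimate

For the pair $(u,c)$ that defines $\hat\psi(a)$, the proof in Setting I gives $|\sigma[u]-\sigma'[u]|=O(r^{-2})$ and $\nu(u,c)=O(r^{-2})$. These bounds are uniform in $\|a\|\le1$. By (4), $\hat\psi(a)=\hat{\mathbb E}Y_k+O(r^{-2})$.

Since $|e^{ix}-1|^2$ is at most a constant times $1-F(x)$, (5) gives
$$\hat{\mathbb E}\,|e^{i\langle\Pi u-c,\tilde y\rangle_k}-1|^2=O(r^{-2}).$$
By the Cauchy–Schwarz inequality, $\hat{\mathbb E}Y_k$ is within $O(1/r)$ of $\hat{\mathbb E}\exp(i\langle c,\tilde y-z\rangle_k)$. Replacing $\tilde y$ by $y$ and restoring the omitted indices costs $O(L^2/N)$. This proves Corollary 1. ∎

## Appendix C: Proof of Theorem 3

The true outputs of $\theta$ and $\theta_\lambda$ can be written as $y_k$ and $\lambda y_k$, where $y_k=Cx_k+v_k$. The second moments of $y_k$ are bounded in terms of $\theta$ and $P_{\max}$.

### The Threshold

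Divide time into blocks of lengths $1,2,3,\dots$. Under $\theta$, multiply the output by $\lambda$ on the odd blocks. Under $\theta_\lambda$, divide it by $\lambda$ on the even blocks. The reports coincide, and $\varepsilon_\ell\to1/2$ in both cases.

### The Rate

Let $\kappa$ be a real Schwartz function on $\mathbb R^m$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit ball. Put $\kappa_t(x)=t^m\kappa(tx)$. By Fourier inversion, some $t=O(\sqrt{\log N})$ satisfies
$$\sup|g-g*\kappa_t|\le N^{-2}$$
for every Gaussian density $g$ with covariance $R$, whatever its mean.

Let $a=\varepsilon/20$. Choose $b$ so that $\mathbb P(2\|y_k\|>b)\le a$ for all $k$, policies and attacks. For $\lambda\in[1,2]$, define
$$h(z)=(1-a)\mathbf 1\{\|z\|\le b\},\qquad \mathcal K(y,z)=h(z)\big[\kappa_t(z-y)-\lambda^{-m}\kappa_t(z/\lambda-y)\big].$$
Differentiating along the segment from $z/\lambda$ to $z$ gives
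$$\sup_y\int|\mathcal K(y,z)|\,dz=O\big((\lambda-1)(1+bt)\big).$$
This is at most $a$ when $\lambda=1+c_0/\sqrt{\log N}$ and $c_0$ is small. Let $\mathcal K_\pm$ be the positive and negative parts of $\mathcal K$, and use the following memoryless attacks.

- Under $\theta$, forward $y$ with probability $h(y)$. Report $z$ with subprobability density $\mathcal K_-(y,z)$. With the remaining probability, report zero.
- Under $\theta_\lambda$, forward $\lambda y$ with probability $h(\lambda y)$. Report $z$ with subprobability density $\mathcal K_+(y,z)$. With the remaining probability, report zero.

Given the past and $x_k$, the variable $y_k$ has a Gaussian density $g$ with covariance $R$. Away from zero, the two report densities differ by
$$h(z)\big[(g-g*\kappa_t)(z)-\lambda^{-m}(g-g*\kappa_t)(z/\lambda)\big].$$
Their total variation distance is therefore $O(N^{-2})$. Couple the two systems with the same states and inputs until their reports first differ. The data laws are then within $O(1/N)$.

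Each attack alters at most $2aN$ samples in expectation. Stop it when its budget $\varepsilon N$ is exhausted. By Markov's inequality, this changes each law by at most $1/10$, which proves part 2.

### The Rank Condition

Choose $e$ with $e^TC=0$ and $e^TRe=1$, and put $h=Re$. Then $\alpha_k=e^Ty_k=e^Tv_k$ is standard normal. It is independent of the past, of $x_k$, and of $y_k^\circ=y_k-h\alpha_k$.

Put $\mathcal U_*=\sum_\tau H_\tau U_*H_\tau^T$, which is nonzero because $G\neq0$. Choose $b\in\mathbb R^m$ with $b^T\mathcal U_*b>0$. Given $y_k^\circ$, the attacker draws $\alpha_k'\sim\mathcal N(\eta b^Ty_k^\circ,1)$ in a maximal coupling with $\alpha_k$. It reports $z_k=y_k^\circ+h\alpha_k'$.

With $E=I+\eta hb^T$, the reports have exactly the law of the output of
$$\theta'=\big(A,\ B,\ EC,\ Q,\ E(R-hh^T)E^T+hh^T\big).$$
For small $\eta>0$ this is a valid plant, and $G'=EG\ne G$. The probability of altering sample $k$ is at most $\eta\,\mathbb E|b^Ty_k^\circ|=O(\eta)$. For small $\eta$, stopping at the budget changes the data law by at most $1/4$.

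Finally, $\operatorname{tr}(U_*\mathcal X')$ is a quadratic polynomial in $\eta$. It equals $\delta$ at zero and has leading coefficient $(h^TX_{yy}h)(b^T\mathcal U_*b)>0$. So it differs from $\delta$ for all small $\eta>0$. Every solution of (1) for $\theta'$ meets the constraint with equality, and hence $U_*$ is not optimal for $\theta'$. ∎
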